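# Sequential change-point detection beyond the regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive CUSUM and Shiryaev–Roberts procedures start a new copy of an online estimator at every observation. Their detection delay is usually bounded through the regret of the one copy that starts at the change-point. We ask whether the other copies help, and show that they act as a random search. For an arbitrary estimator, we bound the delay from both sides by the loss of the best copy plus a charge for its late start. For online mirror descent with small step sizes in a $d$-dimensional exponential family, a regret of order $V$ costs the detector only $V^{d/(d+2)}$, and we find the exact constant. For larger step sizes in the Gaussian model, the regret bound is sharp. The search also makes convexity unnecessary. In any smooth parametric family, randomly initialized one-sample updates attain average run length at least $\gamma$ and worst-case delay at most $(\log\gamma+\frac d2\log\log\gamma+O(1))/I$, where $I$ is the Kullback–Leibler information, even when their regret is linear. At most seven copies run on average before the change.

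## 1. Introduction

In sequential change-point detection one observes independent samples whose distribution changes at an unknown time. The aim is to raise an alarm soon after the change and rarely before it. We take the pre-change density as known and the post-change density as a member of a family with an unknown $d$-dimensional parameter.

Cao, Xie, Xie and Xu [1] estimate this parameter by online convex optimization. For each candidate change-point they run a copy of an online learner and form a likelihood ratio from its estimates. The adaptive CUSUM (ACM) procedure thresholds the largest ratio, and the adaptive Shiryaev–Roberts (ASR) procedure thresholds their sum. For a threshold $b$, they bound the delay by $(b+\text{expected regret}+O(1))/I$.

### 1.1. Motivation: The copies that the analysis ignores

That bound is proved by ignoring every copy except the one started at the change-point. A copy started $k$ steps later also sees only post-change data. It has missed about $kI$ units of log-likelihood, but its first estimates may have been luckier. Since the procedure runs these copies anyway, it is natural to ask: *can the detector be substantially better than its own learner?*

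The answer depends on how long the learner remembers its start. If it forgets quickly, all copies perform alike. If it does not, the best copy can be far better than a typical one.

### 1.2. Application scenario: A signal from an unknown direction

Suppose that a sensor array starts to receive a signal from an unknown direction. The likelihood has side lobes, so a gradient learner can be trapped at a wrong direction. Its expected regret is then linear, and a regret bound says nothing about the delay. The detector, however, needs only one copy to start in the main lobe. Section 4.2 works out an instance.

### 1.3. Contributions

First, we replace the regret by a quantity that bounds the delay from above and from below for every learner (Theorem 1). We call it the *best-start regret*.

Second, we evaluate it for the mirror descent algorithm of [1] without projection. If the step sizes satisfy $\limsup j\eta_j<1/2$, the detector pays only the power $d/(d+2)$ of the scale of the regret, with an explicit constant (Theorem 2). In the Gaussian model this gain disappears on the other side of $1/2$ (Theorem 3).

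Third, we use the effect to build a detector for smooth families with no convexity (Theorem 4). Its second-order term is $\frac d2\log\log\gamma$, its remainder is bounded, and its average cost per pre-change sample does not depend on $\gamma$.

### 1.4. Literature and related work

Lorden [2] built detectors from repeated one-sided tests. Non-anticipating estimates were used for tests by Robbins and Siegmund [3] and for detection by Lorden and Pollak [4]. The delay bounds in [1,2,5] follow a single start. The recent regret analysis of Huang, Lee and Xie [6] follows one start per block, with blocks as long as the delay. It requires the regret to be sublinear in probability, which fails in two of our examples. When the post-change density is known, the other starts change the delay only by a constant [7]. We know of no earlier result in which they change the order of the estimation cost.

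For exponential families, the minimax second-order term is $\frac d2\log\log\gamma$, and a mixture rule attains it [8]. Among inexpensive procedures, that of Lorden and Pollak [9] attains this term for one-parameter exponential families under Pollak's criterion. The window-limited CUSUM [10] has remainder $O(\sqrt{\log\gamma})$. Halme, Poor and Koivunen [11] reduce the remainder to $O((\log\log\gamma)^2)$ with $O(\log\log\gamma)$ windows, and they point out the difficulty of extending [9] to Lorden's criterion. Their guarantee needs predictors whose risk tends to zero. Theorem 4 covers any dimension and Lorden's criterion, and needs only local convergence.

Several ideas come from elsewhere. The slow convergence of steps $c/j$ with small $c$ is classical [12,13]. So are the Weibull limit for random search with independent trials [14] and the use of restarts to speed up randomized algorithms [15]. Our trials share their data, and we handle this by Poisson approximation through conditional probabilities, as in [16]. The update in Theorem 4 is recursive Fisher scoring [17]. Its analysis localizes the usual proof of logarithmic regret [18].

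## 2. Preliminaries

Let $f_0$ and $\{f_u:u\in\Theta\}$ be positive densities with respect to a common measure, where $\Theta\subset\mathbb R^d$ is open. The samples $X_1,\dots,X_\nu$ have density $f_0$, and later samples have density $f_\theta$. We write $\mathbb P_{\theta,\nu}$ for this law, $\mathbb P_\infty$ when there is no change, and simply $\mathbb P,\mathbb E$ when $\nu=0$. Put
$$S_t=\sum_{i=1}^t\log\frac{f_\theta(X_i)}{f_0(X_i)}.$$
We assume throughout that under $\mathbb P$ its increments have mean $I>0$ and finite variance $v$. The letter $C$ denotes positive constants that do not depend on the threshold and may change from line to line.

### 2.1. One-sided test and change-point detection

A *learner* maps a random seed and a finite sequence of samples to a point of $\Theta$. Copy $k$ has its own independent seed. Its estimate after seeing $X_k,\dots,X_{k+j-1}$ is $\hat\theta^{(k)}_j$, for $j\ge0$. Define
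$$\Lambda_{k,t}=\prod_{i=k}^t\frac{f_{\hat\theta^{(k)}_{i-k}}(X_i)}{f_0(X_i)},\qquad L_{k,t}=\sum_{i=k}^t\log\frac{f_\theta(X_i)}{f_{\hat\theta^{(k)}_{i-k}}(X_i)},$$
so that
$$\log\Lambda_{k,t}=S_t-S_{k-1}-L_{k,t}.\tag{1}$$
The one-sided test and the two detectors are
$$\tau=\inf\{t:\Lambda_{1,t}>e^b\},\quad T_{\rm ACM}=\inf\Big\{t:\max_{k\le t}\Lambda_{k,t}>e^b\Big\},\quad T_{\rm ASR}=\inf\Big\{t:\sum_{k\le t}\Lambda_{k,t}>e^b\Big\}.$$
Clearly $T_{\rm ASR}\le T_{\rm ACM}\le\tau$. The regret $\mathcal R_t$ of [1] is the supremum of $L_{1,t}$ over the parameter in the numerator. In particular, $\mathcal R_t\ge L_{1,t}$.

The average run length (ARL) of a detector $T$ is $\mathbb E_\infty T$. Pollak's delay is $\sup_\nu\mathbb E_{\theta,\nu}[T-\nu\mid T>\nu]$. Lorden's delay is $\sup_\nu\operatorname{ess\,sup}\mathbb E_{\theta,\nu}[(T-\nu)^+\mid\mathcal F_\nu]$, where $\mathcal F_\nu$ is generated by the first $\nu$ samples and seeds. The following facts are standard.

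**Lemma 1.** *Both detectors have ARL at least $e^b$. For each, Pollak's and Lorden's delays equal $\mathbb ET$. This remains true if a copy may be discarded on the basis of its own seed and samples, its ratio being zero afterwards.*

We therefore study the *excess*
$$\Delta(T)=I\,\mathbb ET-b.$$
We write $n=b/I$ for the first-order delay.

### 2.2. Exponential family and online mirror descent

In Section 3.2, $f_u(x)=\exp\{u^\top\phi(x)-\Phi(u)\}$ is a minimal exponential family with open natural parameter space $\Theta$, and $f_0=f_{\theta_0}$. The map $\nabla\Phi$ is a diffeomorphism onto the mean space $\mathcal M$, which is the interior of the convex hull of the support of $\phi$. Put $\mu=\nabla\Phi(\theta)$ and $\Sigma=\nabla^2\Phi(\theta)$. In terms of $\hat\mu=\nabla\Phi(\hat\theta)$, Algorithm 1 of [1] without projection reads
$$\hat\mu^{(k)}_j=(1-\eta_j)\hat\mu^{(k)}_{j-1}+\eta_j\phi(X_{k+j-1}).\tag{2}$$
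The initial value in [1] is $\theta_0$. We also allow random initial values and zero step sizes.

## 3. Detection delay and the best-start regret

### 3.1. Arbitrary learners

Let
$$D_\alpha(u)=\frac1{\alpha-1}\log\mathbb E\Big[\Big(\frac{f_\theta(X_1)}{f_u(X_1)}\Big)^{\alpha-1}\Big]\in[0,\infty]$$
be the Rényi divergence, with $D_1$ the Kullback–Leibler divergence. Define
$$G^\alpha_{k,t}=\sum_{j=0}^{t-k}D_\alpha(\hat\theta^{(k)}_j),\qquad B^\alpha_t=\min_{k\ge1}\{\alpha Ik+G^\alpha_{k,t}\},$$
where empty sums are zero. We call $B_t^\alpha$ the *best-start regret*. For comparison, $\mathbb E\mathcal R_t\ge\mathbb EG^1_{1,t}$.

**Theorem 1 (Two-sided bound).** *Fix $0<\varepsilon\le1/2$, and put $n_-=\lfloor(1-\varepsilon)n\rfloor$ and $n_+=\lceil(1+\varepsilon)n\rceil$. There is a constant $C=C(\varepsilon,I,v)$ such that the following hold for every learner and every $b\ge C$.*

*(a) We have*
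$$\Delta(T_{\rm ASR})\ge\mathbb EB^{1-\varepsilon}_{n_-}-C,\qquad \Delta(\tau)\ge\mathbb E\min\{G^{1-\varepsilon}_{1,n_-},b\}-C.$$

*(b) If $q:=\mathbb P(B^{1+\varepsilon}_{n_+}>\varepsilon b/8)\le1/4$, then*
$$\Delta(T_{\rm ACM})\le(1+2\varepsilon)\,\mathbb EB^{1+\varepsilon}_{n_+}+C(1+bq).$$

Thus the test pays for the first copy, while the detector pays for the best one.

### 3.2. Online mirror descent

For the recursion (2), put $w_1=1$ and
$$w_j=\prod_{i=2}^j(1-\eta_i),\qquad V=\sum_{1\le j\le n}w_j^2,\qquad Y=\sum_{j\ge2}\frac{\eta_j}{w_j}\big(\phi(X_j)-\mu\big).$$
We make two assumptions.

**(S1)** The step sizes satisfy $\eta_1\in[0,1]$, $\eta_j\in[0,1)$ for $j\ge2$, and $\limsup j\eta_j<1/2$. The initial value lies in a fixed compact subset of $\Theta$.

**(S2)** Under $\mathbb P$, the first update $\hat\mu^{(1)}_1$ has a bounded Lebesgue density $g$, taken to be zero off $\mathcal M$. The function $g$ is almost surely continuous at $\mu-Y$, and $\rho:=\mathbb Eg(\mu-Y)>0$.

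The series $Y$ converges under (S1). Assumption (S2) says that the first update is random enough to offset the later noise. It holds for Gaussian means whenever $\eta_1>0$. For discrete data, the density can come from a random initial value.

**Theorem 2 (Small step sizes).** *Assume (S1) and (S2), and put*
$$m=\left(\frac{I\,\Gamma(2+d/2)}{\rho\sqrt{\det(2\pi\Sigma)}}\right)^{2/(d+2)}V^{d/(d+2)}.$$
*For $T=T_{\rm ACM}$ and $T=T_{\rm ASR}$, as $b\to\infty$,*
$$\Delta(T)\sim\Gamma\Big(1+\frac2{d+2}\Big)\,m.\tag{3}$$
*In contrast, $\Delta(\tau)\ge V/C$ and $\mathbb E\mathcal R_{\lfloor n\rfloor}\ge V/C$ for large $b$. Moreover, $\log\mathbb E_\infty T=b+O(\log b)$ and $\log b=o(m)$. Hence (3) also holds for $I\,\mathbb ET-\log\mathbb E_\infty T$.*

The exponent has a short explanation. The error of copy $k$ at age $j$ is close to $w_jZ_k$ for a random vector $Z_k$, so its loss is about $V|Z_k|^2/2$. Among $k$ copies, the smallest $|Z|$ has order $k^{-1/d}$. Balancing $k$ against $Vk^{-2/d}$ gives $V^{d/(d+2)}$. The proof must account for the dependence among the $Z_k$, which are computed from almost the same data.

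The next result shows that the constant $1/2$ in (S1) cannot be increased.

**Theorem 3 (Large step sizes).** *Let $f_u=\mathcal N(u,\mathrm{Id}_d)$, let the initial value be fixed, and let $\eta_j=\min\{1,cj^{-a}\}$. For both detectors, as $b\to\infty$,*
$$\Delta(T)\sim\mathbb E\mathcal R_{\lfloor n\rfloor}\sim\begin{cases}\dfrac{dc}{4(1-a)}\,n^{1-a},&0<a<1,\ c>0,\\[2ex]\dfrac{dc^2}{2(2c-1)}\log n,&a=1,\ c>1/2.\end{cases}$$

### 3.3. Detection without convexity

We return to a general family, with Fisher information matrix $J(u)$. The only assumption is local.

**(R)** On a ball around $\theta$, the function $u\mapsto\log f_u(x)$ is three times continuously differentiable. Its derivatives of orders one to three are bounded there by a function $\Psi(x)\ge1$ with $\mathbb E\Psi(X_1)^4<\infty$. At $u=\theta$, the score has mean zero and covariance $J(\theta)=-\mathbb E\nabla^2\log f_\theta(X_1)\succ0$. The map $J$ is Lipschitz on the ball.

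**Algorithm 1 (Randomly started updates with pruning).** Fix a probability measure $\pi$ with full support on $\Theta$. At each time $t$:

1. Start a new copy with $\Lambda=1$. Draw its initial value $\hat\theta_0\sim\pi$ and an independent offset $s$, equal to $i\ge1$ with probability $2^{-i}$.
2. For each live copy, let $X_t$ be its $j$th sample. Multiply $\Lambda$ by $f_{\hat\theta_{j-1}}(X_t)/f_0(X_t)$, and set
$$\hat\theta_j=\hat\theta_{j-1}+\frac1{s+j}J(\hat\theta_{j-1})^{-1}\nabla\log f_{\hat\theta_{j-1}}(X_t).$$
3. Raise an alarm if the maximum (ACM) or the sum (ASR) of the live ratios exceeds $e^b$.
4. Discard each copy with $\Lambda<(s+j)^2/s^3$, and each copy whose update is undefined or outside $\Theta$.

For an exponential family in its mean parametrization, step 2 is (2) with $\eta_j=1/(s+j)$.

**Theorem 4 (Second-order delay at bounded average cost).** *Let $T$ be either version of Algorithm 1, with $b=\log\gamma$.*

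*(a) The ARL is at least $\gamma$. Under $\mathbb P_\infty$, the expected number of copies updated at any given time is at most $7$.*

*(b) At every $\theta$ satisfying (R), both Pollak's and Lorden's delays are at most*
$$\frac1I\Big(\log\gamma+\frac d2\log\log\gamma+O(1)\Big)\qquad(\gamma\to\infty).$$
*The bound is uniform on any compact set of parameters on which $I$, $1/I$, $v$ and $\|J^{-1}\|$ are bounded and (R) holds uniformly.*

**Remark 1.** For exponential families, part (b) matches the minimax expansion in [8] up to the constant term. We do not prove a lower bound over all detectors for other families. The $O(1)$ term includes the wait for a good start. It can be very large when good starts are rare, as they may be in high dimension.

## 4. Examples

### 4.1. Mean shift of a normal distribution

Theorems 2 and 3 give the following orders of growth.

| Step sizes $\eta_j$ | Expected regret at time $b/I$ | Excess of ACM and ASR |
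|---|---|---|
| $1/\sqrt j$ | $b^{1/2}$ | $b^{1/2}$ |
| $\min\{1,c/j\}$, $c>1/2$ | $\log b$ | $\log b$ |
| $c/j$, $0<c<1/2$ | $b^{1-2c}$ | $b^{(1-2c)d/(d+2)}$ |
| $1,0,0,\dots$ | $b$ | $b^{d/(d+2)}$ |

In the last row, each copy takes its first sample as its estimate and never updates it. Here $Y=0$, $V=\lfloor n\rfloor$ and $\rho=(2\pi)^{-d/2}$. For $d=1$,
$$\Delta(T)\sim\Gamma(5/3)\,\big(9\pi Ib/16\big)^{1/3}\approx1.09\,(Ib)^{1/3}.$$
At the common threshold $b=\log\gamma$, this learner therefore detects asymptotically faster than mirror descent with the standard steps $1/\sqrt j$. Regret ranks the two learners in the opposite order.

### 4.2. A signal from an unknown direction

Let $f_0=\mathcal N(0,\mathrm{Id}_4)$. For $u\in\mathbb R$, let $f_u$ be normal with identity covariance and mean $(\cos u,\sin u,\cos2u,\sin2u)$. Then $I=1$, $J=5$ and
$$D_1(u)=2-\cos(u-\theta)-\cos2(u-\theta).$$
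This function has a strict local minimum of value $2$ at $u^*=\theta+\pi$.

Run the learner of Algorithm 1 without pruning. Choose $\delta$ so that $(u-u^*)D_1'(u)\ge0$ and $D_1(u)\ge3/2$ for $|u-u^*|\le\delta$. Inside this interval, the conditional mean of $(\hat\theta_j-u^*)^2$ grows by at most $C/(s+j)^2$ per step. The exit probability is thus at most $((\hat\theta_0-u^*)^2+C/s)/\delta^2$, so the learner is trapped with positive probability.

A trapped copy has log-likelihood increments of conditional mean at most $-1/2$ and bounded variance. Hence $\mathbb E\mathcal R_t\ge t/C$, and $\mathbb E\tau=\infty$ for all large $b$. Nevertheless, Theorem 4 gives a delay of at most $\log\gamma+\frac12\log\log\gamma+O(1)$.

One could restore convexity by learning an unconstrained mean in $\mathbb R^4$ with steps $1/j$. By Theorem 3, the excess at the same threshold would then be asymptotic to $2\log\log\gamma$.

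## 5. Conclusion

The copies that ACM and ASR run to locate the change also search for the post-change parameter. The delay is governed by the best-start regret, which can be polynomially smaller than the regret, and can be logarithmic when the regret is linear. Our exact results leave open the critical steps $\eta_j=1/(2j)$ and the effect of an active projection.

## Appendix A. Proofs

We use two classical facts about a random walk $S_t$ whose increments have mean $I>0$ and variance $v$. Kingman's bound [19] states that, for $a>0$ and either sign,
$$\mathbb E\sup_{t\ge0}\{\pm(S_t-It)-at\}\le\frac v{2a}.\tag{4}$$
Let $\sigma(x)=\inf\{t:S_t>x\}$. Lorden's overshoot bound [20] and Wald's identity give $I\,\mathbb E\sigma(x)\le x+I+v/I$ for $x\ge0$.

**Lemma 2.** *Let $x\ge0$ and $0<\varepsilon<1$. For any random variable $D\ge0$, which may depend on the whole walk,*
$$I\,\mathbb E\sigma(x+D)\le x+\frac{\mathbb ED}{1-\varepsilon}+2I+\frac vI+\frac v{2\varepsilon(1-\varepsilon)I}.$$

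**Proof.** Let $W=\sup_{j\ge0}\{(1-\varepsilon)Ij-(S_{\sigma(x)+j}-S_{\sigma(x)})\}$. The strong Markov property and (4) give $\mathbb EW\le v/(2\varepsilon I)$. On every path,
$$\sigma(x+D)\le\sigma(x)+\Big\lceil\frac{D+W}{(1-\varepsilon)I}\Big\rceil.$$
Take expectations. ∎

### Proof of Lemma 1

Under $\mathbb P_\infty$, the process $\sum_{k\le t}\Lambda_{k,t}-t$ is a supermartingale. Optional stopping gives
$$\mathbb E_\infty(T_{\rm ASR}\wedge t)\ge e^b\,\mathbb P_\infty(T_{\rm ASR}\le t).$$
If $T_{\rm ASR}$ is almost surely finite, let $t\to\infty$. Otherwise the ARL is infinite. The bound for ACM follows from $T_{\rm ACM}\ge T_{\rm ASR}$.

Under $\mathbb P_{\theta,\nu}$, the variable $(T-\nu)^+$ is at most the time that the copies $k>\nu$ alone need to raise an alarm. That time is independent of $\mathcal F_\nu$ and has the $\mathbb P$-law of $T$. Equality holds at $\nu=0$. ∎

### Proof of Theorem 1

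For $\alpha=1\pm\varepsilon$, the process $\exp\{(\alpha-1)(L_{k,t}-G^\alpha_{k,t})\}$, $t\ge k-1$, is a nonnegative $\mathbb P$-supermartingale that starts at one. Here $e^{-\infty}=0$. Let
$$W'=\sup_{k,\,t,\,\alpha=1\pm\varepsilon}\big[(\alpha-1)(L_{k,t}-G^\alpha_{k,t})-2\log k\big]^+,\qquad W=\sup_{t\ge0}\{|S_t-It|-\varepsilon It/2\}.$$
The maximal inequality and a union bound give $\mathbb P(W'>x)\le4e^{-x}$. By (4), $\mathbb EW\le C$. Also, $(2+2/\varepsilon)\log k+I\le\varepsilon Ik/2+C$ for all $k$. Thus $\Xi=W+W'/\varepsilon+C$ has bounded mean and, for all $k$ and $t$,
$$(1-\varepsilon)Ik+G^{1-\varepsilon}_{k,t}+2\log k-\Xi\ \le\ S_{k-1}+L_{k,t}\ \le\ (1+\varepsilon)Ik+G^{1+\varepsilon}_{k,t}+\Xi.\tag{5}$$

*(a)* Let $T=T_{\rm ASR}$. We may assume $\mathbb ET<\infty$. By (1) and (5),
$$\log\sum_{k\le t}\Lambda_{k,t}\le S_t-B_t^{1-\varepsilon}+\Xi+1.$$
Wald's identity gives $I\,\mathbb ET=\mathbb ES_T\ge b+\mathbb EB_T^{1-\varepsilon}-C$.

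If $T<n_-$, then $b<(1+\varepsilon/2)(1-\varepsilon)b+2\Xi+1$. By Markov's inequality this has probability at most $C/b$. The variable $B_t^{1-\varepsilon}$ is nonnegative and nondecreasing in $t$, and $B^{1-\varepsilon}_{n_-}\le b+I$. Therefore $\mathbb EB_T^{1-\varepsilon}\ge\mathbb EB_{n_-}^{1-\varepsilon}-C$.

For $\tau$, use (5) with $k=1$ in the same way, together with $\tau\ge T$.

*(b)* Let $T=T_{\rm ACM}$, $N=n_+$ and $B=B_N^{1+\varepsilon}$. Let $k$ attain the minimum in $B$. Suppose that $t\le N$ and $S_t>b+B+\Xi$. Then $t\ge k$, since otherwise $S_t\le(1+\varepsilon)Ik+\Xi$. By (1) and (5), $\log\Lambda_{k,t}>b$. Hence $T\wedge N\le\sigma(b+B+\Xi)$, and Lemma 2 gives
$$I\,\mathbb E(T\wedge N)\le b+(1+2\varepsilon)\mathbb EB+C.$$

If $T>N$, then $b+\varepsilon b/4-\Xi\le S_N\le b+B+\Xi$. Thus $p:=\mathbb P(T>N)\le q+C/b$, which is at most $1/2$ for large $b$. Using only the copies started after time $N$, we get
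$$\mathbb E(T\wedge jN)\le\mathbb E(T\wedge N)+p\,\mathbb E(T\wedge(j-1)N).$$
Consequently $\mathbb ET\le\mathbb E(T\wedge N)/(1-p)\le\mathbb E(T\wedge N)+2Np$, which proves (b). ∎

### Proof of Theorem 2

In this proof $|x|^2=x^\top\Sigma^{-1}x$, and the constants in $O(\varepsilon)$ are absolute.

*Step 1: The error of a copy.* Put $\xi_i=\phi(X_i)-\mu$ and $e_j^{(k)}=\hat\mu^{(k)}_j-\mu$. For $j\ge1$ define
$$y_j^{(k)}=w_j\sum_{i>j}\frac{\eta_i}{w_i}\xi_{k+i-1},\qquad Z_k=e^{(k)}_1+y^{(k)}_1.$$
Dividing (2) by $w_j$ and summing gives
$$e_j^{(k)}=w_jZ_k-y_j^{(k)}.\tag{6}$$

Choose $c<1/2$ with $\eta_j\le c/j$ eventually. Then $w_j/w_i\le C(i/j)^c$ for $i\ge j$. In particular $n^{1-2c}/C\le V\le n$. So $m$ grows at least like a positive power of $b$, and $m=o(V)$.

The $\xi_i$ have all moments. For each $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\|y_j^{(k)}\|_p\le C_p\Big(\sum_{i>j}i^{2c-2}j^{-2c}\Big)^{1/2}\le C_pj^{-1/2}.\tag{7}$$
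By the Borel–Cantelli lemma, $y^{(k)}=(y^{(k)}_j)_{j\ge1}$ lies almost surely in the separable space $c_0$ of null sequences with the supremum norm. The sequence $(y^{(k)})_k$ is stationary and ergodic, and $y_1^{(1)}=Y$.

Let $U=\max_{k\le2n}\sum_{j\le2n}|y_j^{(k)}|^2$. By (7), $\|U\|_p\le C_pn^{1/p}\log n$ for every $p$. Hence
$$\mathbb EU=o(m),\qquad\mathbb P(U>ab)=O(b^{-3})\quad\text{for each }a>0.\tag{8}$$

*Step 2: The limit law of the best start.* For a Borel set $\mathcal Y\subset c_0$ and $\delta\in(0,\infty]$, put
$$H=\inf\{Ik+V|Z_k|^2/2:\ y^{(k)}\in\mathcal Y,\ |Z_k|\le\delta\},\qquad\rho_{\mathcal Y}=\mathbb E[g(\mu-Y);\,y^{(1)}\in\mathcal Y].$$
We claim that for $x>0$,
$$\mathbb P(H>xm)\to\exp\{-(\rho_{\mathcal Y}/\rho)\,x^{1+d/2}\}.\tag{9}$$

Given a level $u$, let $A_k$ be the event that $k$ is admissible in this infimum and has value at most $u$. Then $\{H>u\}=\bigcap_{k\le u/I}A_k^c$.

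We condition on the future. Let $\mathcal G_k$ be generated by the samples and seeds with index at least $k$. Then $A_k\in\mathcal G_k$, the sequence $y^{(k)}$ is $\mathcal G_{k+1}$-measurable, and $\hat\mu_1^{(k)}$ is independent of $\mathcal G_{k+1}$. Therefore
$$p_k:=\mathbb P(A_k\mid\mathcal G_{k+1})=\mathbf 1\{y^{(k)}\in\mathcal Y\}\int_{|z|^2\le\min\{\delta^2,\,2(u-Ik)/V\}}g(\mu-y_1^{(k)}+z)\,dz.\tag{10}$$

Take $u=xm$. The radii in (10) tend to zero uniformly in $k$. For large $b$, the definition of $m$ shows that the domain of integration has volume
$$\frac{(1+d/2)I}{\rho m}\Big(x-\frac{Ik}m\Big)^{d/2}.$$
These volumes form a Riemann sum with limit $x^{1+d/2}/\rho$. In particular, $\max_kp_k\le C/m$ and $\sum_kp_k\le C$.

Replacing the integrand by its value at $z=0$ changes $\sum_kp_k$ by $o(1)$ in $L^1$. This follows from stationarity, (S2) and bounded convergence. The ergodic theorem then shows that $\sum_kp_k\to\lambda:=(\rho_{\mathcal Y}/\rho)x^{1+d/2}$ in probability.

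Conditioning successively on $\mathcal G_2,\mathcal G_3,\dots$ gives
$$\mathbb E\prod_k\frac{\mathbf 1_{A_k^c}}{1-p_k}=1.$$
The product $\prod_k(1-p_k)^{-1}$ is bounded and tends to $e^\lambda$ in probability. This proves (9).

*Step 3: A tail bound.* For $r\ge1$ consider the open sets
$$\mathcal Y_r=\{y\in c_0:\|y\|_\infty<r,\ \inf_j\operatorname{dist}(\mu-y_j,\mathcal M^c)>1/r\}.$$
For $j\ge2$, the sequence $\mu-y_j^{(1)}$ obeys (2). If $g(\mu-Y)>0$, it starts in $\mathcal M$. It stays there because $\mathcal M$ is open and convex and $\eta_j<1$, and it converges to $\mu$. Thus $\rho_{\mathcal Y_r}\uparrow\rho$.

Fix $r$ with $\rho_{\mathcal Y_r}>0$, and fix $\delta>0$. We claim that, for $\mathcal Y=\mathcal Y_r$ and large $b$,
$$\mathbb P(H>u)\le e^{-u/(Cm)}+Cu^{-3},\qquad u\ge m.\tag{11}$$

Choose $y^*\in\mathcal Y_r$ in the support of the law of $y^{(1)}$, with $g$ positive and continuous at $\mu-y_1^*$. Choose $a>0$ so that the ball of radius $3a$ around $y^*$ lies in $\mathcal Y_r$, and so that $g$ is bounded away from zero within distance $4a$ of $\mu-y_1^*$. Call $k$ *favorable* if $\|y^{(k)}-y^*\|_\infty<3a$. Since $(m/V)^{d/2}$ is a constant multiple of $1/m$, (10) gives $p_k\ge1/(Cm)$ for every favorable $k\le\ell:=\lfloor u/(2I)\rfloor$.

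To count favorable indices, let $h=\lfloor\sqrt\ell\rfloor$. Let $\tilde y^{(k)}$ be $y^{(k)}$ with all terms $i>h$ removed. Then
$$\|y^{(k)}-\tilde y^{(k)}\|_\infty\le|y_h^{(k)}|/w_h+\sup_{j>h}|y_j^{(k)}|.$$
For $p>2$, (7) bounds the $L^p$ norm of the right side by $C_p(h^{c-1/2}+h^{1/p-1/2})$. Taking $p$ large, we find that these errors are below $a$ for all $k\le\ell$, except with probability $O(\ell^{-3})$.

For large $\ell$, the events $\{\|\tilde y^{(k)}-y^*\|_\infty<2a\}$ have probability bounded away from zero. They are independent within each residue class of $k$ modulo $h$. Apply Hoeffding's inequality to each class. It follows that at least $\ell/C$ indices are favorable, except with probability $O(\ell^{-3})$. Outside this exceptional event, $\sum_kp_k\ge u/(Cm)$.

Since $(1-p)e^p\le1$, successive conditioning gives $\mathbb E\prod_k(\mathbf 1_{A_k^c}e^{p_k})\le1$. This proves (11).

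By (11), $H/m$ is uniformly integrable. With (9), this gives
$$\frac{\mathbb EH}m\to\Big(\frac\rho{\rho_{\mathcal Y_r}}\Big)^{2/(d+2)}\Gamma\Big(1+\frac2{d+2}\Big).\tag{12}$$

*Step 4: The upper bound.* In an exponential family,
$$D_\alpha(u)=\frac{\Phi(\alpha\theta+(1-\alpha)u)-\alpha\Phi(\theta)-(1-\alpha)\Phi(u)}{\alpha-1}=\Big(\frac\alpha2+o(1)\Big)|e|^2\tag{13}$$
as $e=\nabla\Phi(u)-\mu\to0$.

Suppose that $y^{(k)}\in\mathcal Y_r$ and $|Z_k|\le1/(2r)$. By (6) and (S1), all estimates of copy $k$ lie in a compact subset of $\Theta$ that depends only on $r$. For small $\varepsilon$, the function $D_{1+\varepsilon}$ is bounded on this set. By (13), we can choose $\delta\le1/(2r)$ so that, on this set,
$$D_{1+\varepsilon}\le\tfrac12(1+2\varepsilon)|e|^2+C\,\mathbf 1\{|e|>2\delta\}.$$

If $|Z_k|\le\delta$, then $|e_j^{(k)}|>2\delta$ implies $|y_j^{(k)}|>\delta$. Also,
$$|e_j^{(k)}|^2\le(1+\varepsilon)w_j^2|Z_k|^2+(1+1/\varepsilon)|y_j^{(k)}|^2.$$
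Because $w_j$ is nonincreasing, $\sum_{j\le n_+}w_j^2\le(1+2\varepsilon)V$ for large $b$. Summing over $j$ for the index that attains $H$, we obtain
$$B^{1+\varepsilon}_{n_+}\le(1+O(\varepsilon))H+C(1+U).$$
By (8) and (11), the probability $q$ in Theorem 1 is $O(b^{-3})$. Apply Theorem 1(b), (8) and (12). Letting $b\to\infty$, then $\varepsilon\to0$, and then $r\to\infty$ gives the upper bound in (3).

*Step 5: The lower bounds.* The function $D_{1-\varepsilon}$ is nondecreasing along rays from $\theta$. Indeed, the derivative of $D_{1-\varepsilon}(\theta+tz)$ in $t\ge0$ is
$$z^\top[\nabla\Phi(\theta+tz)-\nabla\Phi(\theta+\varepsilon tz)]\ge0.$$
With (13), this gives a $\delta>0$ such that $D_{1-\varepsilon}\ge\frac12(1-2\varepsilon)(|e|\wedge\delta)^2$ on all of $\Theta$.

By (6), $|e_j^{(k)}|\wedge\delta\ge w_j(|Z_k|\wedge\delta)-|y_j^{(k)}|$. Therefore
$$(|e_j^{(k)}|\wedge\delta)^2\ge(1-\varepsilon)w_j^2(|Z_k|\wedge\delta)^2-|y_j^{(k)}|^2/\varepsilon.$$
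For $k\le\varepsilon n$, monotonicity gives $\sum_{j\le n_--k}w_j^2\ge(1-3\varepsilon)V$ for large $b$. For these $k$,
$$G^{1-\varepsilon}_{k,n_-}\ge(1-O(\varepsilon))\,V(|Z_k|\wedge\delta)^2/2-CU.\tag{14}$$

Let $H_0=\min_k\{Ik+V|Z_k|^2/2\}$. It follows that
$$B^{1-\varepsilon}_{n_-}\ge(1-O(\varepsilon))\min\{H_0,\ \delta^2V/2,\ \varepsilon b\}-CU.$$
Both $V/m$ and $b/m$ tend to infinity, and (9) applies to $H_0$ with $\rho_{\mathcal Y}=\rho$. Fatou's lemma, (8) and Theorem 1(a) give the lower bound in (3) on letting $\varepsilon\to0$.

Next take $k=1$ in (14), with $\varepsilon$ small and fixed. Since $Z_1\ne0$ almost surely and $b\ge IV$, we have $\mathbb E\min\{G^{1-\varepsilon}_{1,n_-},b\}\ge V/C$. The claim about $\tau$ follows from Theorem 1(a). The claim about regret follows from $D_1\ge D_{1-\varepsilon}$.

*Step 6: The run length.* By Lemma 1, only an upper bound for $T_{\rm ACM}$ is needed. Let $\mathbb Q$ be the law under which $X_j$ has conditional density $f_{\hat\theta^{(1)}_{j-1}}$. Then $d\mathbb Q/d\mathbb P_\infty=\Lambda_{1,t}$ on $\mathcal F_t$.

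Choose $\delta$ so that the closed ball of radius $2\delta$ around $\mu$ lies in $\mathcal M$ and its members have Kullback–Leibler divergence at least $I/2$ from $f_0$. By (S2), $\mathbb P(|Z_1|<\delta/2)>0$. By (6), the event $|e^{(1)}_{j_0}|<\delta$ then has positive $\mathbb P$-probability for every large $j_0$. It also has positive $\mathbb Q$-probability, since the two laws are equivalent on $\mathcal F_{j_0}$.

Under $\mathbb Q$, the increments of (2) have conditional mean zero. Inside the ball their conditional variances are at most $C\eta_j^2$, which is summable. Fix $j_0$ large. By the maximal inequality, the event $E$ that $\hat\mu_j^{(1)}$ lies in the ball for all $j\ge j_0$ has $\mathbb Q(E)>0$.

Inside the ball, the increments of $\log\Lambda_{1,t}$ have conditional mean at least $I/2$ and a uniformly bounded exponential moment. Almost surely on $E$, therefore, $\liminf t^{-1}\log\Lambda_{1,t}\ge I/2$, and the increments are eventually at most $C\log t$. For large $b$,
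$$\mathbb Q\big(\tau\le3n,\ \log\Lambda_{1,\tau}\le b+C\log b\big)\ge\mathbb Q(E)/2.$$
Changing measure gives $\mathbb P_\infty(\tau\le3n)\ge e^{-b}b^{-C}$. Independent blocks of length $\lceil3n\rceil$ then give $\mathbb E_\infty T_{\rm ACM}\le\lceil3n\rceil e^bb^C$. ∎

### Proof of Theorem 3

Here $D_\alpha(u)=\alpha|u-\theta|^2/2$, so $B^\alpha_t=\alpha B_t^1$. Also, $\mathbb E\mathcal R_t=\mathbb EG^1_{1,t}+d/2$. The mean squared error satisfies
$$v_j=(1-\eta_j)^2v_{j-1}+d\eta_j^2.$$
By Chung's lemmas [12], this recursion gives $v_j\sim d\eta_j/2$ when $a<1$, and $v_j\sim dc^2/((2c-1)j)$ when $a=1$. Summing proves the formula for the regret. Denote its right side by $r$, so that $r\to\infty$ and $r=o(b)$.

We next prove a Hardy-type inequality. Let $e_0=0$ and $e_j=(1-\eta_j)e_{j-1}+\eta_j\xi_j$, for any vectors $\xi_1,\dots,\xi_N$. Then
$$\langle\xi_j,e_j\rangle\ge\tfrac12(\eta_j^{-1}+1)|e_j|^2-\tfrac12(\eta_j^{-1}-1)|e_{j-1}|^2.$$
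Summing, and writing $\|\cdot\|$ for the $\ell^2$ norm, we get
$$\|\xi\|\,\|e\|\ge\sum_j\big[1-\tfrac12(\eta_{j+1}^{-1}-\eta_j^{-1})\big]|e_j|^2.$$
The bracket tends to $1$ or to $1-1/(2c)>0$. Each of the finitely many initial terms is controlled by $|e_j|\le\|\xi\|$. Hence $\|e\|\le C\|\xi\|$, with $C$ independent of $N$.

By linearity, $A_k=(G^1_{k,t})^{1/2}$ is a $C$-Lipschitz function of the standard Gaussian noise, uniformly in $k$ and $t$. Gaussian concentration [21, Chapter 5] gives
$$\mathbb P(|A_k-\mathbb EA_k|>x)\le2e^{-x^2/(2C^2)}.$$

For the upper bound, use $B^1_{n_+}\le I+G^1_{1,n_+}$. The right side has mean at most $(1+\varepsilon+o(1))r$, and concentration gives $q\le2e^{-b/C}$.

For the lower bound, take $t=n_-$. An index $k>r/I$ has value at least $r$ in $B^1_{n_-}$. Uniformly in $k\le r/I$, we have $\mathbb EA_k^2\ge(1-\varepsilon-o(1))r$. Concentration and a union bound over these indices give
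$$\mathbb E(B^1_{n_-})^{1/2}\ge\big((1-\varepsilon-o(1))r\big)^{1/2}-C\sqrt{\log r}.$$
By Jensen's inequality, $\mathbb EB^1_{n_-}\ge(1-\varepsilon-o(1))r$. Apply both parts of Theorem 1 and let $\varepsilon\to0$. ∎

### Proof of Theorem 4

*(a)* The ARL bound is Lemma 1. Given its seed, the ratio of a copy has $\mathbb P_\infty$-mean at most one. So the copy passes the check at age $j$ with probability at most $s^3/(s+j)^2$. These probabilities sum over $j\ge1$ to at most $s^2$. Counting the new copy, the expected number updated is at most $1+\sum_{i\ge1}i^22^{-i}=7$.

*(b)* The update commutes with linear changes of coordinates, so assume $J(\theta)=\mathrm{Id}$. In Steps 1 to 3 we follow the recursion of copy 1, ignoring pruning, and write $e_j=\hat\theta_j-\theta$. We condition on a seed with large offset $s$ and $|e_0|^2\le1/s$. Constants do not depend on the seed.

For $u=\theta+e$, put
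$$\psi=\nabla\log f_\theta(X),\qquad h=J(u)^{-1}\nabla\log f_u(X),\qquad\lambda=\log\frac{f_\theta(X)}{f_u(X)}.$$
By (R) and Taylor's formula, there is a $\delta>0$ such that, for $|e|\le\delta$,
$$\begin{aligned}&h=\psi+O(\Psi|e|),&&\mathbb Eh=-e+O(|e|^2),&&\mathbb E|h|^2=d+O(|e|),\\&\lambda=-e^\top\psi+O(\Psi|e|^2),&&\mathbb E\lambda=\tfrac12|e|^2+O(|e|^3),&&e^\top\mathbb Eh\le-\tfrac78|e|^2.\end{aligned}\tag{15}$$
Assume $s\ge\max\{3,\ \delta^{-2},\ (2d+8)/I\}$. Let $N=\inf\{j:|e_j|>\delta\}$, and abbreviate $\ell=s+j$.

*Step 1: Local convergence.* By (15), for $|e|\le\delta$,
$$\mathbb E|e+h/\ell|^4\le\Big(1-\frac7{2\ell}\Big)|e|^4+\frac{C|e|^2}{\ell^2}+\frac C{\ell^4}\le\Big(1-\frac3\ell\Big)|e|^4+\frac C{\ell^3}.$$
Thus $a_j=\mathbb E[|e_j|^4;N>j]$ satisfies
$$a_j+\delta^4\,\mathbb P(N=j)\le(1-3/\ell)a_{j-1}+C\ell^{-3}.$$
We have $a_0\le s^{-2}$ and $(1-3/\ell)(\ell-1)^{-2}\le\ell^{-2}-\ell^{-3}$. Induction, followed by summation over the indices beyond $j$, gives
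$$a_j\le C\ell^{-2},\qquad\mathbb P(j<N<\infty)\le C\ell^{-2}.\tag{16}$$
In particular, $\mathbb P(N<\infty)\le C/s^2$ and $\mathbb E[N;N<\infty]\le C$.

*Step 2: Loss before exit.* Let $\lambda_j$ and $h_j$ be the values of $\lambda$ and $h$ at $(e_{j-1},X_j)$, and let $\Pi_j=(s+j)|e_j|^2/2$. For $j\le N$ put
$$\zeta_j=\lambda_j+\Pi_j-\Pi_{j-1}-\frac d{2\ell}=\lambda_j+e_{j-1}^\top h_j+\frac12|e_{j-1}|^2+\frac{|h_j|^2-d}{2\ell}.$$
By (15),
$$|\zeta_j|\le C\Psi(X_j)^2\big(|e_{j-1}|^2+1/\ell\big),\qquad\big|\mathbb E[\zeta_j\mid\mathcal F_{j-1}]\big|\le C\big(|e_{j-1}|^3+|e_{j-1}|/\ell\big).$$
By (16), the conditional means of $\zeta_j\mathbf 1\{j\le N\}$ have $L^1$ norms $O(\ell^{-3/2})$, and its second moments are $O(\ell^{-2})$. Both are summable. Doob's inequality shows that
$$L^*=\tfrac12+\sup_j\Big|\sum_{i\le j\wedge N}\zeta_i\Big|$$
has mean at most $C$. Since $\Pi_0\le1/2$ and $\Pi_j\ge0$,
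$$L_{1,j}\le\tfrac d2\log(1+j/s)+L^*\qquad(j\le N).\tag{17}$$

*Step 3: Surviving the pruning.* Let $W=\sup_t\{|S_t-It|-It/2\}$, which has finite mean by (4). Suppose that the ratio fails the check at an age $j\le N$. By (1) and (17),
$$Ij/2-W-L^*-\tfrac d2\log(1+j/s)<2\log(1+j/s)-\log s.$$
Because $s\ge(2d+8)/I$, this implies $Ij/4+\log s<W+L^*$. Such a failure therefore has probability at most $C/\log s$, and it occurs at an age below $4(W+L^*)/I$.

Now fix the value of $s$ so large that exit and pruning together have probability at most $1/2$. Call a seed *good* if it has this offset and $|e_0|^2\le1/s$. Good seeds have positive probability because $\pi$ has full support.

*Step 4: The first successful copy.* Remove the conditioning on the seed. Define the failure age $F$ of a copy to be $1$ if its seed is not good. Otherwise let $F$ be the first age at which it exits the ball or fails the check. This is a stopping time. By Steps 1 to 3,
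$$p:=\mathbb P(F=\infty)>0,\qquad\mathbb E[F;F<\infty]\le C,\qquad\mathbb E[L^*;F=\infty]\le C.$$

Follow copy $K_1=1$. If copy $K_i$ fails at age $F$, move to copy $K_{i+1}=K_i+F$. By the strong Markov property, each trial is independent of the previous failed ones and has the same law as the first. Let $K$ be the first of these copies that never fails, and let $L^*_K$ be its value of $L^*$. Then
$$\mathbb EK=1+\frac{\mathbb E[F;F<\infty]}p<\infty,\qquad\mathbb EL_K^*=\frac{\mathbb E[L^*;F=\infty]}p<\infty.$$
Neither $K$ nor $L_K^*$ depends on $b$.

Put $D=L_K^*+\max_{0\le t<K}S_t$. Then $0\le D\le L_K^*+2IK+W$, so $\mathbb ED\le C$. Copy $K$ is never discarded. By (1), (17) and $\log(2t)\le\log(2b)+t/b$,
$$\log\Lambda_{K,t}\ge S_t-\frac{dt}{2b}-\frac d2\log(2b)-D\qquad(t\ge K).$$

The walk $S_t-dt/(2b)$ cannot exceed $b+\frac d2\log(2b)+D$ before time $K$. When it does exceed this level, an alarm has been raised. For large $b$, Lemma 2 applied to this walk with $\varepsilon=1/2$ gives
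$$\Big(I-\frac d{2b}\Big)\mathbb ET\le b+\frac d2\log b+C.$$
Hence $I\,\mathbb ET\le b+\frac d2\log b+C$, and Lemma 1 gives the delay bound.

The constants depend only on $d$, the quantities listed in the theorem, and the $\pi$-mass of a ball of fixed radius around $\theta$. That mass is bounded below on compact sets, which proves uniformity. ∎
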